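# Certificates of Non-Membership for Read-Once Functions without Lists of Forbidden Projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chistikov, Fedorova, and Voronenko proved that if an $n$-variable Boolean function is not read-once over the basis of all two-variable functions, then at most $2n+3$ of its values demonstrate this. Their proof goes through Stetsenko's and Peryazev's classifications of minimal read-many functions. We give a short, self-contained proof of the same bound that uses neither classification. A factorization of Boolean derivatives shows that a minimal function with a two-variable parity projection has a certificate of size 8, and one construction handles the remaining minimal functions. We also give self-contained proofs of their other two theorems: the exact certificate size over $\{\&,\vee,\neg\}$ and the lower bound $\binom{n-1}{s-1}$ for extended bases.

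**Keywords:** certificate of non-membership, read-once function, Boolean derivative.

## 1 Introduction

Alice claims that a Boolean function $f$ is *read-many*: no formula over an agreed basis computes it while reading each variable at most once. Bob will accept the claim if she shows him some entries of the truth table that no such formula matches. These entries form a *certificate of non-membership*. One way for Alice to prepare is to list all minimal read-many functions and work out a certificate for each. We show that over the basis of all two-variable functions she can do without the list, because minimality itself tells her which entries to choose.

**Related work.** Chistikov, Fedorova, and Voronenko [1] proved the three results stated below as Theorems 1, 2, and 3. The most demanding is Theorem 3, the bound $2n+3$ for the binary basis, which sharpened a linear bound of Voronenko [9]. Its proof in [1] rests on the classification theorems of Stetsenko [6] and Peryazev [5]. These leave three infinite families and six further functions, for which certificates are then constructed. Voronenko, Fedorova, and Chistikov [10] found a shorter route to Stetsenko's list through certificates of size 4 and 6 for the standard basis. That route does not replace Peryazev's theorem or the inspection of the lists.

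Criteria for the standard basis go back to Subbotovskaya [7] and Gurvich [3]; see also [2]. Peryazev [4] gave a criterion for the binary basis. Volkovich [8] characterized read-once polynomials over large fields, using among other tools the graph of nonzero second derivatives. We use the same graph over the two-element field.

**Our contribution.** The main contribution is the proof of Theorem 3 in section 4, which has two steps.

1. If a minimal read-many function has no two-variable parity projection, a certificate can be read off from two opposite faces of the cube (Lemma 4).
2. If it has such a projection, then it also has a nonlinear projection on the same two variables (Lemmas 5 and 6), and eight strings suffice.

Both kinds of certificate occur in [1] for individual functions from the lists. What is new is a direct argument that one of them always exists.

We also reprove Theorems 1 and 2. Here we follow the plan of [1], replacing the results it quotes by short arguments and shortening the counting. No proof below depends on an outside result.

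## 2 Definitions and Notation

A function is *read-once* over a basis $B$ if it is computed by a formula over $B$, with constants allowed, in which no variable occurs twice. Otherwise it is *read-many*. Our bases are
$$B_0=\{\&,\vee,\neg\},\qquad B^{(s)}=B_0\cup\{h_{\mathsf t}^{(s)}\},\qquad\text{where } h_{\mathsf t}^{(s)}=x_1\cdots x_s\vee\overline x_1\cdots\overline x_s,\quad s\ge2 .$$
Since $h_{\mathsf t}^{(2)}=x_1\oplus x_2\oplus1$, every function of two variables is read-once over $B^{(2)}$, the *binary basis*.

A *certificate* for a read-many function $f$ is a set $S$ of input strings such that no read-once function agrees with $f$ on all of $S$. Let $M_B(f)$ be the least size of a certificate, and let $M_B(n)$ be its maximum over read-many functions of $n$ variables. Negating variables or the output does not change $M_B(f)$. A function is *unate* if negating some variables makes it monotone.

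A *projection* is obtained by fixing some variables, and is *proper* if at least one is fixed. We write $f^x_\sigma$ for the result of setting $x=\sigma$. A read-many function is *minimal* if all its proper projections are read-once. Every read-many function has a minimal projection. Projections of read-once functions are read-once, so a certificate for a projection of $f$, padded with the fixed values, is a certificate for $f$.

Let $V(g)$ be the set of variables on which $g$ depends. If $u,v\not\equiv0$ and $V(u)\cap V(v)=\varnothing$, then either factor can be set to 1 without affecting the other. Hence
$$uv\not\equiv0\quad\text{and}\quad V(uv)=V(u)\cup V(v).\tag{1}$$

Let $X$ consist of one or two variables, and let $\alpha$ assign values to all the others. The resulting projection $f_\alpha$ is the *$X$-face* of $f$ at $\alpha$. It is *essential* if it depends on every variable of $X$. An essential $\{x,y\}$-face is either *linear*, that is, of the form $x\oplus y\oplus c$, or *nonlinear*, that is, equal to 1 on an odd number of inputs.

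The *derivative* $\partial_xf=f^x_0\oplus f^x_1$ is regarded as a function of all the variables. The second derivative $\partial_y\partial_xf=\partial_x\partial_yf$ adds up the four values of an $\{x,y\}$-face modulo 2. So, for $x\ne y$,
$$y\in V(\partial_xf)\iff f\text{ has a nonlinear }\{x,y\}\text{-face}.\tag{2}$$

Write $x^1=x$ and $x^0=\overline x$. By removing constants and pushing negations down, we represent any nonconstant read-once function over $B^{(2)}$ by a binary *tree* with gates $\&,\vee,\oplus$ and with literals of distinct variables at the leaves. Over $B_0$, no $\oplus$ is needed. The next two lemmas record standard facts.

**Lemma 1.** *Let $x^\sigma$ be a leaf of a tree for $g$. For any other leaf $y^\tau$, let $\circ$ denote the gate at the least common ancestor of the two.*

*(a) Both $x^\sigma$ and $x^\sigma\circ y^\tau$ are faces of $g$. The essential $\{x,y\}$-faces are all linear if $\circ=\oplus$, and all nonlinear otherwise.*

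*(b) If no $\oplus$ lies above $x$, then the only essential $\{x\}$-face is $x^\sigma$, and every essential $\{x,y\}$-face is $x^\sigma\circ y$ or $x^\sigma\circ\overline y$. If the tree has no $\oplus$ at all, then the only essential $\{x,y\}$-face is $x^\sigma\circ y^\tau$.*

*(c) If $\partial_xg$ depends on every other variable of the tree, then no $\oplus$ lies above $x$.*

*Proof.* Fix all variables except $x$, or all except $x$ and $y$. A gate with exactly one free leaf below it has a constant input. It therefore acts on its other input as a constant, as the identity, or (only if it is $\oplus$) as negation. The same holds for gates strictly above the least common ancestor of two free leaves. The constant inputs come from disjoint nonconstant subtrees, so they can be chosen to make all these gates identities. This gives (a) and (b).

If a gate $\oplus$ lies above $x$, take a variable $y$ below its other child. Then $y\notin V(\partial_xg)$ by (a) and (2), which gives (c). □

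A *module* of an $n$-variable function $f$ is a set $U$ of variables such that $2\le|U|<n$ and $f=F(u(U),R)$, where $F,u$ are Boolean functions and $R$ consists of the remaining variables.

**Lemma 2.** *A minimal function depends on all its variables and has no module.*

*Proof.* Fixing an irrelevant variable would give a proper read-many projection. Now suppose $f=F(u(U),R)$ with $U$ a module. Then $u$ is nonconstant and $F$ depends on its first argument. Fixing $R$ suitably turns $f$ into $u$ or $\overline u$. Fixing all but one variable of $U$ suitably turns $u$ into a literal, and so turns $f$ into $F$, up to negating the first argument. Both projections are proper. Thus $u$ and $F$ are read-once, and so is $f$, a contradiction. □

## 3 Certificates for the standard basis

**Theorem 1.** *Let $f$ be read-many over $B_0$. Then $M_{B_0}(f)=6$ if $f$ is unate, and $M_{B_0}(f)=4$ otherwise.*

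**Corollary.** *$M_{B_0}(2)=4$, and $M_{B_0}(n)=6$ whenever $n\ge3$.*

*Proof (of Corollary).* The read-many functions of two variables are $x\oplus y\oplus c$, and they are not unate. The majority of three variables, padded with irrelevant ones, is monotone. It has faces $x\,\&\,y$ and $x\vee y$, so it is read-many by Lemma 1(b). □

The upper bounds come from the following known criterion [1,10], which is also the only part of this section needed for Theorem 3. The second paragraph of its proof establishes the case of Subbotovskaya's theorem [7] that we need. The third uses the classical description of prime implicants by cliques (see [2]).

**Lemma 3.** *Let $f$ be read-many over $B_0$. If $f$ is not unate, it has faces $x$ and $\overline x$ for some $x$. If $f$ is monotone, it has faces $x\,\&\,y$ and $x\vee y$ for some $x,y$.*

*Proof.* If no variable has both faces $x$ and $\overline x$, then negating those with the face $\overline x$ makes $f$ monotone. This proves the first claim. For the second we may assume that $f$ is minimal. It has at least three variables, since monotone functions of two variables are read-once.

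Say that $x$ *kills* $y\ne x$ if some $f^x_\sigma$ does not depend on $y$. Suppose $x=\sigma$ kills $y$, and $y=\tau$ kills $z\ne x$. Then $x=\sigma$ kills $z$, because setting $y=\tau$ does not change $f^x_\sigma$. If every variable killed another, there would be a cycle, and a shortest one would therefore have length two: $x=\sigma$ kills $y$, and $y=\tau$ kills $x$. Every $\{x,y\}$-face would then be constant on the three inputs other than $(\overline\sigma,\overline\tau)$. This makes $\{x,y\}$ a module, contrary to Lemma 2. So some variable $w$ kills nothing.

Thus $f^w_0$ and $f^w_1$ are distinct monotone read-once functions, each depending on all the remaining variables. Take trees for them without $\oplus$. By Lemma 1(a), no leaf is negated. For each tree, form the graph joining two variables when their least common ancestor is $\&$. The minimal sets of variables whose setting to 1 forces the value 1 are exactly the maximal cliques of this graph. This follows by induction on the tree: for both families of sets, a gate $\vee$ pools the sets of its children, and a gate $\&$ takes their pairwise unions. Since $f^w_0\ne f^w_1$, the graphs differ. Some pair $x,y$ therefore meets at $\&$ in one tree and at $\vee$ in the other, and Lemma 1(a) gives the two faces. □

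*Proof (of Theorem 1).* If $f$ is not unate, the four strings of the faces $x$ and $\overline x$ form a certificate by Lemma 1(b). If $f$ is unate, make it monotone and take faces $f_\alpha=x\,\&\,y$ and $f_\beta=x\vee y$. Omit the input $(0,0)$ from the first and $(1,1)$ from the second. A function agreeing with $f$ on the six remaining strings has two essential $\{x,y\}$-faces that differ at $(0,1)$. It is read-many by Lemma 1(b).

For the lower bounds we repeat the argument of [1]. Given a set $S$ of strings, negate $f$ if necessary so that it equals 1 on at most half of $S$. If $|S|\le3$, then $f$ agrees on $S$ with 0 or with a conjunction of literals.

If $|S|\le5$ and $f$ is unate, negate variables to make $f$ monotone. For each $\gamma\in S$ with $f(\gamma)=1$, take the conjunction of the variables equal to 1 in $\gamma$. The disjunction $g$ of these conjunctions equals 1 on these strings and satisfies $g\le f$, so it agrees with $f$ on $S$. There are at most two conjunctions, and factoring out their common variables shows that $g$ is read-once. □

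## 4 Certificates for extended bases

We begin with the lower bound, using the same family of read-once functions as [1].

**Theorem 2.** *Let $s,m\ge2$ and $n=ms$. Then*
$$M_{B^{(s)}}\bigl(h_{\mathsf t}^{(n)}\bigr)\ge\binom{n-1}{s-1}.$$

*Proof.* First, $h_{\mathsf t}^{(n)}$ is read-many for every $n>s$. Gates have at most $s$ inputs, so a read-once formula for it would have a subformula containing at least two variables but not all. These would form a module $U$. The nonconstant projections onto a module coincide up to negation, whereas $h_{\mathsf t}^{(n)}$ has the projections $\bigwedge_{x\in U}x$ and $\bigwedge_{x\in U}\overline x$.

Put $c_j=\binom{js-1}{s-1}$, so that $1=c_1\le c_2\le\cdots$. By repeatedly choosing the block of the first unused element, we see that a set of size $js$ has $P_j=c_1\cdots c_j$ partitions into blocks of size $s$.

For each such partition of the $n$ variables, the function "the input is constant on every block" is read-once. To exclude it, a certificate must contain a nonconstant string that is constant on every block. Such a string has $ls$ ones with $0<l<m$, and the number of partitions it excludes is
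$$P_lP_{m-l}=P_l\,c_2\cdots c_{m-l}\le P_l\,c_{l+1}\cdots c_{m-1}=P_{m-1}.$$
Hence at least $P_m/P_{m-1}=c_m$ strings are needed. □

Adding irrelevant variables cannot shorten a certificate, so we obtain the following.

**Corollary.** *For fixed $s\ge2$, $M_{B^{(s)}}(n)=\Omega(n^{s-1})$.*

We now come to the main theorem. For the rest of this section the basis is $B^{(2)}$ unless another is named.

**Theorem 3.** *Every read-many function $f$ of $n\ge3$ variables satisfies*
$$M_{B^{(2)}}(f)\le2n+3.$$

**Corollary.** *If $n\ge3$, then $n-1\le M_{B^{(2)}}(n)\le2n+3$.*

*Proof (of Corollary).* For even $n$ the lower bound is Theorem 2. For odd $n$, partition $n+1$ positions into pairs and drop the condition on the pair containing the last position. This gives a read-once function of $n$ variables. A string separating it from $h_{\mathsf t}^{(n)}$ is nonconstant, and becomes constant on every pair when its parity is appended. The same count now gives at least $n$ strings. □

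We first treat minimal functions without linear faces. The idea of excluding $\oplus$ above a variable by exhibiting a nonlinear face with every other variable comes from [1, Lemmas 6 and 7]. Here minimality supplies these faces.

**Lemma 4.** *A minimal function $f$ of $n\ge4$ variables with no linear face has a certificate of size at most $2n+3$.*

*Proof.* By Lemma 1(a), trees for proper projections of $f$ contain no $\oplus$. Lemma 1(b) therefore gives:

$(*)$ Two essential $X$-faces of $f$ are equal whenever their assignments agree on some variable.

Since $f$ is also read-many over $B_0$, Lemma 3 applies. After negating some variables, we have one of two cases:

- (i) $X=\{x\}$, $f_\alpha=x$, and $f_\beta=\overline x$;
- (ii) $X=\{x,y\}$, $f_\alpha=x\,\&\,y$, and $f_\beta=x\vee y$.

Let $S$ initially consist of the strings of these two faces, omitting in case (ii) the input $(1,1)$ at $\beta$.

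By $(*)$, the assignments $\alpha$ and $\beta$ differ everywhere. For a variable $w\notin X$, let $\alpha'$ be $\alpha$ with $w$ flipped. It agrees with $\beta$ on $w$, and with $\alpha$ on another variable, since $n-|X|\ge2$. The face $f_{\alpha'}$ cannot equal both $f_\alpha$ and $f_\beta$, so by $(*)$ it is not essential.

It follows that $\partial_xf_{\alpha'}\ne\partial_xf_\alpha$. In case (i) these derivatives are 0 and 1, and in case (ii) they are a constant and $y$. Choose an input where they differ, and add to $S$ the two strings that determine $\partial_xf_{\alpha'}$ there. After doing this for every $w\notin X$, we have $|S|\le4+2(n-1)$ in case (i) and $|S|\le7+2(n-2)$ in case (ii). Both numbers are at most $2n+3$.

Suppose a read-once function $g$ agrees with $f$ on $S$. Then $g_\alpha=f_\alpha$, and $\partial_xg$ depends on every $w\notin X$. In case (ii) it also depends on $y$. By Lemma 1(c), no $\oplus$ lies above $x$ in a tree for $g$, so Lemma 1(b) applies. It rules out case (i) at once. In case (ii), since $g_\alpha=x\,\&\,y$, it forces every essential $\{x,y\}$-face to vanish at $x=0$. But $g_\beta(0,0)=0$ and $g_\beta(0,1)=g_\beta(1,0)=1$, a contradiction. □

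It remains to handle linear faces. Fix a minimal function $f$; it has at least three variables. Write
$$d_x=\partial_xf,\qquad N(x)=V(d_x).$$
Call distinct variables $x,z$ *partners* if $z\notin N(x)$ and $d_xd_z\not\equiv0$. By (2), this relation is symmetric, and any two variables with a linear face but no nonlinear face are partners.

In a read-once formula, the derivatives with respect to two variables meeting at $\oplus$ share a factor, which says that the value of this gate reaches the output. We show that partners would share such a factor in $f$ too, and then use it to build a module.

**Lemma 5.** *Let $x,z$ be partners, and let $K=N(x)\cap N(z)$. Then*
$$d_x=Ga,\qquad d_z=Gb$$
*for nonzero functions $G,a,b$ with $V(G)=K$, $V(a)=N(x)\setminus K$, and $V(b)=N(z)\setminus K$.*

*Proof.* Fix the variables outside $N(x)\cup\{x\}$ in any way. As $z$ is among them, the resulting projection is read-once. Its derivative with respect to $x$ is $d_x$, which is nonzero and depends on all the other free variables. By Lemma 1(c) and (b), the projection has a unique essential $\{x\}$-face. Thus there is a function $\varphi$ of the variables outside $N(x)\cup\{x\}$ such that
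$$f=x\oplus\varphi\quad\text{wherever } d_x=1 .$$

Flipping $z$ does not change $d_x$. So with $b=\partial_z\varphi$ we get $d_xd_z=d_xb$. Here $b$ is nonzero and independent of $N(x)$. By (1), $V(b)\subseteq V(d_xd_z)\subseteq N(x)\cup N(z)$, and hence $V(b)\subseteq N(z)\setminus K$. Symmetrically, $d_xd_z=a\,d_z$ for a nonzero $a$ with $V(a)\subseteq N(x)\setminus K$. Therefore
$$d_x\,b=a\,d_z .$$

Fix the variables of $N(z)\setminus K$ so that $b=1$. This leaves $d_x$ and $a$ untouched and turns $d_z$ into a function $G$ of $K$, so $d_x=Ga$. The displayed identity now reads $Gab=a\,d_z$. Fixing instead the variables of $N(x)\setminus K$ so that $a=1$ gives $d_z=Gb$. Finally, (1) shows that $V(G)$, $V(a)$, and $V(b)$ are exactly as stated. □

The factor $G$ is determined by $z$ and $K$: it equals 1 on precisely those assignments to $K$ that extend to a string with $d_z=1$.

**Lemma 6.** *A minimal function has no partners. In particular, if it has a linear $\{x,z\}$-face, then it also has a nonlinear $\{x,z\}$-face.*

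*Proof.* Suppose otherwise. Choose partners $x,z$ for which $K=N(x)\cap N(z)$ is as large as possible, and take $G,a,b$ from Lemma 5. We find a module, contradicting Lemma 2.

If $N(x)=N(z)=K$, then $d_x=d_z=G$, and flipping $x$ and $z$ together never changes $f$. So $f$ depends on them only through $x\oplus z$, and $\{x,z\}$ is a module.

By symmetry we may now assume $N(x)\ne K$. Put
$$U=\{p : p\text{ is a partner of }z\text{ and }K\subseteq N(p)\}.$$
This set contains $x$ and is disjoint from $N(z)\cup\{z\}$. For each $p\in U$, the choice of $K$ gives $N(p)\cap N(z)=K$. Lemma 5 then yields, with the same $G$,
$$d_p=G\,a_p,\qquad V(a_p)=N(p)\setminus N(z).\tag{3}$$

We claim that $V(a_p)\subseteq U$. Let $q\in V(a_p)$. Then $q\notin N(z)$, and $q\ne z$ because $z\notin N(p)$. Since $G$ does not depend on $q$ and $d_z$ does not depend on $p$,
$$\partial_pd_q=\partial_qd_p=G\cdot\partial_qa_p,\qquad\quad \partial_p(d_qd_z)=d_z\cdot\partial_pd_q=G\cdot b\cdot\partial_qa_p .$$
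The functions $G$, $b$, and $\partial_qa_p$ are nonzero and depend on pairwise disjoint sets of variables. By (1), the first identity gives $K\subseteq V(\partial_pd_q)\subseteq N(q)$, and the second gives $d_qd_z\not\equiv0$. So $q\in U$, as claimed. Taking $p=x$ shows that $|U|\ge2$.

Start with all variables of $U$ equal to 0, and change them one at a time to any given values. By (3) and the claim, each step adds to $f$, modulo 2, the product of $G$ and a value determined by the variables of $U$. Hence
$$f=f|_{U=0}\oplus G\cdot u(U)$$
for some function $u$. Neither $f|_{U=0}$ nor $G$ depends on $U$, and $z\notin U$. So $U$ is a module. □

*Proof (of Theorem 3).* Passing to a projection, we may assume that $f$ is minimal; it still has $n\ge3$ variables. If $n=3$, take all $8\le2n+3$ strings. If $f$ has a linear face, Lemma 6 gives a nonlinear face on the same variables, and the 8 strings of these two faces form a certificate by Lemma 1(a). In the remaining case Lemma 4 applies. □

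## 5 Conclusions and open problems

We have proved the three theorems of [1] at full strength without identifying the minimal read-many functions. In the proof of Theorem 3, Lemma 4 takes the place of Stetsenko's list and Lemmas 5 and 6 take the place of Peryazev's, together with the certificates constructed for the members of those lists.

The argument does not determine where $M_{B^{(2)}}(n)$ lies between $n-1$ and $2n+3$. Any improvement of the upper bound for large $n$ need only concern the functions of Lemma 4, since eight strings suffice for all other minimal functions. It would also be interesting to know whether higher derivatives lead to a similar proof of an upper bound $O(n^{s-1})$ for $B^{(s)}$ with $s\ge3$.
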